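# A Short Analysis of Stochastic Approximation for Group Distributionally Robust Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the main theorem of Zhang, Bai, Zhao, Yang and Zhou on group distributionally robust optimization (GDRO) over $m$ distributions. The theorem states that stochastic mirror descent played against Exp3-IX, with one sample per round, has duality gap $O(\sqrt{m(\log m)/T})$ in expectation and with high probability. The existing proof combines a regret bound for estimated losses with three concentration arguments. We replace all four by one inequality for the ratio of two consecutive sampling probabilities. The algorithm, assumptions and step sizes are unchanged, and both bounds become smaller. The same calculation covers the anytime variant and the average top-$k$ risk, including a case that those authors left open.

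## 1 Introduction

A model with small risk on one distribution may perform badly on another. Group distributionally robust optimization (GDRO) guards against this by fixing distributions $\mathcal P_1,\dots,\mathcal P_m$ and minimizing the largest of the risks $R_i(w)=\mathrm E_{z\sim\mathcal P_i}[\ell(w;z)]$ (Sagawa et al., 2020). With $\Delta_m$ the probability simplex, this is the saddle-point problem

$$
\min_{w\in\mathcal W}\max_{q\in\Delta_m}\Big\{\phi(w,q)=\sum_{i=1}^m q_iR_i(w)\Big\}. \tag{1}
$$

Zhang et al. (2023) solve (1) as a game in which the first player updates $w$ by stochastic mirror descent (SMD) and the second updates $q$ by the bandit algorithm Exp3-IX. Their main theorem (Theorem 5, on Algorithm 2 in §3.3 of the extended version) gives the nearly optimal sample complexity $O(m(\log m)/\epsilon^2)$ with one sample per round.

The harder half of the proof concerns the second player. This player sees one noisy loss per round, yet must compete with a group that depends on the whole run. We control its regret through the potential

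$$
\sum_{j=1}^m\frac{\exp(\text{step size}\times\text{regret against group }j)}{\text{current probability of group }j}.
$$

The potential starts at $m^2$ and dominates the exponentiated regret. A round with step size $\eta$ multiplies its expectation by at most $e^{m\eta^2}$. This yields the following results.

- We prove the main theorem with smaller bounds (Theorem 3). Apart from elementary inequalities, the only imported result is the Hoeffding–Azuma inequality, used once, for the first player.
- The same proof gives the anytime guarantee (Theorem 4), which previously had its own analysis.
- One projection inequality extends the proof to the average top-$k$ risk (Theorem 5), with fixed or time-varying step sizes.

The simplification is in the analysis of the second player. For the first player we reproduce the standard argument in full. We do not treat the separate results of Zhang et al. on imbalanced sample budgets.

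## 2 Related Work

Nemirovski et al. (2009) analyzed SMD for stochastic saddle-point problems, and our treatment of the first player is their ghost-iterate argument. Bounding the duality gap by two regrets is classical (Freund and Schapire, 1999).

For GDRO, Carmon and Hausler (2022) obtain the sample complexity $O(m(\log m)/\epsilon^2)$ in expectation by gradient clipping. Soma et al. (2022) apply bandit algorithms and prove an $\Omega(m/\epsilon^2)$ lower bound. The revised versions of that paper and of Haghtalab et al. (2022) use existing high-probability bandit algorithms to bound the suboptimality of the returned model. Bai et al. (2025) bound the duality gap when the sample size varies between rounds. They first pass from risks to sampled losses by concentration, and then prove a high-probability regret bound for the sampled losses.

Implicit exploration (IX) is due to Kocák et al. (2014). Its high-probability analysis by Neu (2015) is the simplest earlier one that we know, and is the one that Zhang et al. extend. The first inequality of our Lemma 8 is Neu's. The second is a scalar form of the usual second-order estimate for exponential weights, combined with his identity for the IX bias.

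The potential also has precedents. Dani and Hayes (2006) track the regret against an arm plus $\eta^{-1}\ln(1/q_{t,j})$ and a correction term, for a different algorithm, and apply a Bernstein-type martingale inequality. Luo and Schapire (2014) derive full-information tail bounds from potentials, without concentration inequalities.

Closest to our argument is the high-probability exploration-by-optimization method of Foster et al. (2022). In our notation, its objective is the instantaneous regret plus $\eta^{-1}(\mathrm E[q_{t,j}/q_{t+1,j}]-1)$. They minimize its worst case over sampling distributions and estimators in every round, and bound the optimal value by a minimax argument. The idea of controlling this combined quantity is theirs. Our observation is that, for unmodified Exp3-IX, a direct calculation bounds it by $m\eta$, and that this bound can replace the usual analysis with no loss in the constants.

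## 3 Stochastic Approximation for GDRO

This section states the setting, the algorithm and the guarantees. The proofs are in Section 5.

### 3.1 Preliminaries

We use the setting of Zhang et al. (2023), with $m\ge2$. The function $\nu$ is $1$-strongly convex on $\mathcal W$ with respect to a norm $\|\cdot\|$, whose dual is $\|\cdot\|_*$. Its Bregman distance is

$$
B(u,w)=\nu(u)-\nu(w)-\langle\nabla\nu(w),u-w\rangle\ \ge\ \tfrac12\|u-w\|^2,
$$

and the mirror step from $w$ along $h$ is

$$
P_w(h)=\operatorname*{argmin}_{u\in\mathcal W}\{\langle h,u\rangle+B(u,w)\}.
$$

The usual conventions of SMD apply. The minimizers defining the iterates exist, $\nu$ is differentiable at them, and $\mathrm E_{z\sim\mathcal P_i}[\nabla\ell(w;z)]$ is a (sub)gradient of $R_i$ at $w$.

**Assumption 1.** $\mathcal W$ is convex, and $\max_{\mathcal W}\nu-\min_{\mathcal W}\nu\le D^2$.

**Assumption 2.** Each $R_i$ is convex.

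**Assumption 3.** $0\le\ell(w;z)\le1$ for all $w\in\mathcal W$, $i\in[m]$ and $z\sim\mathcal P_i$.

**Assumption 4.** $\|\nabla\ell(w;z)\|_*\le G$ for all $w\in\mathcal W$, $i\in[m]$ and $z\sim\mathcal P_i$.

The error of a pair $(\bar w,\bar q)$ is its duality gap

$$
\epsilon_\phi(\bar w,\bar q)=\max_{q\in\Delta_m}\phi(\bar w,q)-\min_{w\in\mathcal W}\phi(w,\bar q).
$$

Throughout, $\delta\in(0,1)$, and $\mathrm E_{t-1}$ denotes expectation given the first $t-1$ rounds.

### 3.2 Non-oblivious Online Learning for GDRO

We write Algorithm 2 of Zhang et al. with deterministic step sizes $\eta_t^w,\eta_t^q>0$, where the two sequences are proportional. The IX coefficient is $\eta_t^q/2$, as in their theorem, and the entropic mirror step for $q$ is given in closed form.

> **Algorithm 1** (Zhang et al., 2023)
>
> Set $w_1=\operatorname{argmin}_{\mathcal W}\nu$ and $q_1=(1/m,\dots,1/m)$. For $t=1,\dots,T$:
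>
> 1. Draw $i_t\sim q_t$ and then $z_t\sim\mathcal P_{i_t}$.
> 2. Set $g_t=\nabla\ell(w_t;z_t)$ and $w_{t+1}=P_{w_t}(\eta_t^wg_t)$.
> 3. For $j\in[m]$, set
> $$
> x_{t,j}=\eta_t^q\,\frac{1-\ell(w_t;z_t)}{q_{t,j}+\eta_t^q/2}\,\mathbb I[i_t=j],\qquad
> Z_t=\sum_{i=1}^m q_{t,i}e^{-x_{t,i}},\qquad
> q_{t+1,j}=\frac{q_{t,j}e^{-x_{t,j}}}{Z_t}.
> $$
>
> Return the averages $\bar w$ of $w_1,\dots,w_T$ and $\bar q$ of $q_1,\dots,q_T$, with weights proportional to the step sizes.

Define the weighted regrets

$$
\mathrm{Reg}_w=\max_{u\in\mathcal W}\sum_{t=1}^T\eta_t^w\big[\phi(w_t,q_t)-\phi(u,q_t)\big],\qquad
\mathrm{Reg}_q=\max_{u\in\Delta_m}\sum_{t=1}^T\eta_t^q\big[\phi(w_t,u)-\phi(w_t,q_t)\big],
$$

and put $S_w=\sum_{t=1}^T(\eta_t^w)^2$ and $S_q=\sum_{t=1}^T(\eta_t^q)^2$. The bound for the first player is known (Nemirovski et al., 2009; Zhang et al., 2023).

**Theorem 1.** *Under Assumptions 1, 2 and 4, $\mathrm E[\mathrm{Reg}_w]\le2D^2+\frac52G^2S_w$, and with probability at least $1-\delta$,*

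$$
\mathrm{Reg}_w\le2D^2+\tfrac52G^2S_w+8DG\sqrt{S_w\ln(1/\delta)}.
$$

For the second player we bound an exponential moment.

**Theorem 2.** *Under Assumption 3,*

$$
\mathrm E\big[e^{\mathrm{Reg}_q}\big]\le m^2e^{mS_q}.
$$

*Consequently $\mathrm E[\mathrm{Reg}_q]\le2\ln m+mS_q$, and with probability at least $1-\delta$,*

$$
\mathrm{Reg}_q\le2\ln m+mS_q+\ln(1/\delta).
$$

Together they give the main theorem.

**Theorem 3.** *Under Assumptions 1–4, run Algorithm 1 with $\eta_t^w=\frac{2D}{G\sqrt{5T}}$ and $\eta_t^q=\sqrt{\frac{\ln m}{mT}}$. Then*

$$
\mathrm E[\epsilon_\phi(\bar w,\bar q)]\le2DG\sqrt{\frac5T}+3\sqrt{\frac{m\ln m}{T}}, \tag{2}
$$

*and with probability at least $1-\delta$,*

$$
\epsilon_\phi(\bar w,\bar q)\le\frac{DG}{\sqrt T}\Big(2\sqrt5+8\sqrt{\ln\frac2\delta}\Big)+3\sqrt{\frac{m\ln m}{T}}+\sqrt{\frac{m}{T\ln m}}\,\ln\frac2\delta. \tag{3}
$$

**Remark 1.** Theorem 3 implies Theorem 5 of Zhang et al. for every $m$, $T$ and $\delta$. Let $C=\sqrt{m/(T\ln m)}+1/\sqrt{2T}+1/T$. Their bound in expectation is the right side of (2) plus $1/\sqrt{2T}+3C$. Their high-probability bound is (3) with its last term increased to $1/\sqrt{2T}+C\ln(6/\delta)$.

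**Comparisons with Neu (2015) and Zhang et al. (2023).** The earlier analysis of the second player has five steps:

1. Invoke the local-norm regret bound of exponential weights for the estimated losses.
2. Prove a concentration lemma for weighted sums of IX estimates, and apply it to each group.
3. Apply such a lemma again to the bias and second-order terms.
4. Apply Hoeffding–Azuma to pass from observed losses to risks.
5. Combine the three events, and integrate the tail bound to obtain the expectation.

Steps 1–3 follow Neu, and step 4 is needed for GDRO. Our proof keeps only the scalar estimates behind steps 1–3. It applies them to $q_{t,j}/q_{t+1,j}$ and takes one conditional expectation, which averages over the choice of group and the sample at once. No cumulative loss estimate appears, so none has to be shown to concentrate.

#### 3.2.1 Anytime Extensions

Theorems 1 and 2 allow time-varying step sizes, so only the final substitution changes.

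**Theorem 4.** *Under Assumptions 1–4, run Algorithm 1 with $\eta_t^w=\frac{D}{G\sqrt t}$ and $\eta_t^q=\sqrt{\frac{\ln m}{mt}}$. For each $T\ge1$,*

$$
\mathrm E[\epsilon_\phi(\bar w,\bar q)]\le\frac{N_T}{2(\sqrt{T+1}-1)},\qquad N_T=\frac{DG}{2}(9+5\ln T)+(3+\ln T)\sqrt{m\ln m},
$$

*and with probability at least $1-\delta$,*

$$
\epsilon_\phi(\bar w,\bar q)\le\frac{N_T+8DG\sqrt{(1+\ln T)\ln(2/\delta)}+\sqrt{m/\ln m}\,\ln(2/\delta)}{2(\sqrt{T+1}-1)}.
$$

**Remark 2.** Since $8\sqrt{ab}\le4a+4b$, this implies Theorem 8 of Zhang et al. (their §3.3.1).

## 4 Average Top-$k$ Risk Optimization

To minimize the average of the $k$ largest risks, replace $\Delta_m$ in (1) by

$$
\mathcal S_{m,k}=\{q\in\Delta_m:\ q_i\le1/k\text{ for all }i\}.
$$

Let $\epsilon_\phi'$ and $\mathrm{Reg}_q'$ be the duality gap and the second player's regret after this replacement.

Fix $r\in\{1,\dots,k\}$ and modify Algorithm 1 as follows. In round $t$, draw a set $I_t$ of $r$ groups that contains each $i$ with conditional probability $rq_{t,i}$, for example by dependent rounding (Gandhi et al., 2006). Draw a fresh sample $z_t^{(i)}\sim\mathcal P_i$ for each $i\in I_t$, and use

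$$
g_t=\frac1r\sum_{i\in I_t}\nabla\ell(w_t;z_t^{(i)}),\qquad
x_{t,i}=\eta_t^q\,\frac{1-\ell(w_t;z_t^{(i)})}{rq_{t,i}+\eta_t^q/2}\,\mathbb I[i\in I_t],
$$

$$
q_{t+1}=\operatorname*{argmin}_{q\in\mathcal S_{m,k}}\{\langle x_t,q\rangle+\mathrm{KL}(q,q_t)\},
$$

where $\mathrm{KL}(u,q)=\sum_iu_i\ln(u_i/q_i)$.

**Theorem 5.** *Under Assumptions 1–4, the modified algorithm satisfies*

$$
\mathrm E\big[e^{\mathrm{Reg}_q'}\big]\le\frac{m^2}{k}\,e^{(m/r)S_q}.
$$

*Hence Theorems 3 and 4 hold for $\epsilon_\phi'$ when every $m$ outside a logarithm, in the step sizes and in the bounds, is replaced by $m/r$.*

**Remark 3.** Fixed step sizes with $r=k$ give the guarantee of Zhang et al. for their Algorithm 6. Time-varying step sizes with $r=1$ give the one for their Algorithm 7. Their §5.3.1 leaves open the case of time-varying step sizes with $r=k$, because the proof of the concentration lemma requires a single nonzero estimate per round. Theorem 5 covers this case, with rate $O(\sqrt{m(\log m)/(kT)}\,\log T)$.

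## 5 Analysis

Sections 5.1–5.3 prove the main theorem. The two elementary lemmas used there are proved in Appendix A.

### 5.1 Proof of Theorem 1

We follow Nemirovski et al. (2009) and use two standard facts.

**Lemma 6.** *If $w^+=P_w(h)$, then for all $u\in\mathcal W$,*

$$
\langle h,w-u\rangle\le B(u,w)-B(u,w^+)+\tfrac12\|h\|_*^2.
$$

**Lemma 7** (Hoeffding–Azuma; Cesa-Bianchi and Lugosi, 2006, Appendix A). *If $V_1,\dots,V_T$ are martingale differences with $|V_t|\le c_t$ for constants $c_t$, then with probability at least $1-\delta$,*

$$
\sum_tV_t\le\sqrt{2\ln(1/\delta)\sum_tc_t^2}.
$$

Let $\xi_t=\mathrm E_{t-1}[g_t]-g_t$, so that $\|\xi_t\|_*\le2G$. Define the ghost iterates by $v_1=w_1$ and $v_{t+1}=P_{v_t}(\eta_t^w\xi_t)$. Since $\mathrm E_{t-1}[g_t]$ is a subgradient of $\phi(\cdot,q_t)$ at $w_t$, every $u\in\mathcal W$ satisfies

$$
\phi(w_t,q_t)-\phi(u,q_t)\le\langle g_t,w_t-u\rangle+\langle\xi_t,v_t-u\rangle+\langle\xi_t,w_t-v_t\rangle.
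$$

Multiply by $\eta_t^w$, apply Lemma 6 to the first two terms on the right, and sum over $t$. Since $w_1$ minimizes $\nu$, we have $B(u,w_1)\le\nu(u)-\nu(w_1)\le D^2$. Therefore

$$
\mathrm{Reg}_w\le2D^2+\tfrac52G^2S_w+\sum_{t=1}^TV_t,\qquad V_t=\eta_t^w\langle\xi_t,w_t-v_t\rangle.
$$

Both $w_t$ and $v_t$ are determined before round $t$, so $\mathrm E_{t-1}[V_t]=0$. This gives the bound in expectation.

Every $u\in\mathcal W$ has $\|u-w_1\|\le\sqrt{2B(u,w_1)}\le\sqrt2D$, so $|V_t|\le4\sqrt2DG\eta_t^w$. Lemma 7 gives the high-probability bound. ∎

### 5.2 Proof of Theorem 2

We need two scalar inequalities.

**Lemma 8.** *Let $p,\eta>0$, $s\in[0,1]$ and $x=\eta s/(p+\eta/2)$. Then*

$$
e^x-1\le\frac{\eta s}{p}\qquad\text{and}\qquad p(1-e^{-x})\ge\eta s-\frac{\eta^2}{p}.
$$

Let $d_{t,j}=\eta_t^q[R_j(w_t)-\phi(w_t,q_t)]$, which is determined before round $t$. By linearity, $\mathrm{Reg}_q=\max_j\sum_td_{t,j}$. All $q_{t,j}$ lie in $(0,1]$, so the potential

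$$
\Phi_t=\sum_{j=1}^m\frac{\exp(d_{1,j}+\dots+d_{t,j})}{q_{t+1,j}}
$$

satisfies $\Phi_0=m^2$ and $\Phi_T\ge e^{\mathrm{Reg}_q}$.

Fix $t$, and write $\eta=\eta_t^q$, $p=q_{t,i_t}$, $s=1-\ell(w_t;z_t)$ and $x=x_{t,i_t}$. Then $Z_t=1-p(1-e^{-x})\le1$, and Lemma 8 gives

$$
\frac{q_{t,j}}{q_{t+1,j}}=Z_te^{x_{t,j}}\le Z_t+(e^{x_{t,j}}-1)\le1-\eta s+\frac{\eta^2}{p}+\frac{\eta s}{p}\,\mathbb I[i_t=j]. \tag{4}
$$

Since $i_t\sim q_t$ and $z_t\sim\mathcal P_{i_t}$,

$$
\mathrm E_{t-1}[s]=1-\phi(w_t,q_t),\qquad
\mathrm E_{t-1}\Big[\frac1p\Big]=m,\qquad
\mathrm E_{t-1}\Big[\frac sp\,\mathbb I[i_t=j]\Big]=1-R_j(w_t).
$$

Taking the conditional expectation of (4) therefore yields

$$
\mathrm E_{t-1}\Big[\frac{q_{t,j}}{q_{t+1,j}}\Big]\le1-d_{t,j}+m\eta^2\le e^{-d_{t,j}+m\eta^2}.
$$

Multiply by $\exp(d_{1,j}+\dots+d_{t,j})/q_{t,j}$ and sum over $j$ to get $\mathrm E_{t-1}[\Phi_t]\le e^{m\eta^2}\Phi_{t-1}$. Hence

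$$
\mathrm E\big[e^{\mathrm{Reg}_q}\big]\le\mathrm E[\Phi_T]\le m^2e^{mS_q}.
$$

The two consequences follow from Jensen's and Markov's inequalities. ∎

### 5.3 Proof of Theorem 3

Since $\phi$ is convex in $w$ and linear in $q$, and the two step-size sequences are proportional,

$$
\epsilon_\phi(\bar w,\bar q)\le\frac{\mathrm{Reg}_w}{\sum_t\eta_t^w}+\frac{\mathrm{Reg}_q}{\sum_t\eta_t^q}. \tag{5}
$$

The stated step sizes give

$$
S_w=\frac{4D^2}{5G^2},\qquad\sum_t\eta_t^w=\frac{2D}{G}\sqrt{\frac T5},\qquad mS_q=\ln m,\qquad\sum_t\eta_t^q=\sqrt{\frac{T\ln m}{m}}.
$$

By Theorems 1 and 2, $\mathrm E[\mathrm{Reg}_w]\le4D^2$ and $\mathrm E[\mathrm{Reg}_q]\le3\ln m$, so (5) gives (2). Substituting their high-probability bounds into (5), each with failure probability $\delta/2$, gives (3). ∎

### 5.4 Proof of Theorem 4

We have $\sum_{t\le T}1/t\le1+\ln T$ and $A:=\sum_{t\le T}1/\sqrt t\ge2(\sqrt{T+1}-1)$. Thus

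$$
S_w\le\frac{D^2}{G^2}(1+\ln T),\qquad\sum_t\eta_t^w=\frac DG A,\qquad mS_q\le(1+\ln T)\ln m,\qquad\sum_t\eta_t^q=A\sqrt{\frac{\ln m}{m}}.
$$

Substitute Theorems 1 and 2 into (5) as in Section 5.3. ∎

### 5.5 Proof of Theorem 5

Keep the definitions of $Z_t$ and $d_{t,j}$, and put $\rho_{t,j}=Z_te^{x_{t,j}}$. Write $\eta=\eta_t^q$, $p_i=rq_{t,i}$ and $s_i=1-\ell(w_t;z_t^{(i)})$. Now $Z_t=1-\frac1r\sum_{i\in I_t}p_i(1-e^{-x_{t,i}})\le1$. As in (4), Lemma 8 gives

$$
\rho_{t,j}\le1-\frac1r\sum_{i\in I_t}\Big(\eta s_i-\frac{\eta^2}{p_i}\Big)+\frac{\eta s_j}{p_j}\,\mathbb I[j\in I_t].
$$

Each $i$ belongs to $I_t$ with conditional probability $p_i$, so

$$
\mathrm E_{t-1}[\rho_{t,j}]\le1-d_{t,j}+m\eta^2/r\le e^{-d_{t,j}+m\eta^2/r}.
$$

By iterated conditioning, $Y_j=\sum_t(d_{t,j}+\ln\rho_{t,j})$ satisfies $\mathrm E[e^{Y_j}]\le e^{(m/r)S_q}$.

To handle the constraint we use the Pythagorean inequality (Cover and Thomas, 2006, Theorem 11.6.1). It states that if $q^*$ minimizes $\mathrm{KL}(\cdot,\hat q)$ over a closed convex set $\mathcal S\subseteq\Delta_m$, where $\hat q\in\Delta_m$, then

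$$
\mathrm{KL}(u,q^*)+\mathrm{KL}(q^*,\hat q)\le\mathrm{KL}(u,\hat q)\qquad\text{for all }u\in\mathcal S.
$$

The probability vector $\hat q_j=q_{t,j}/\rho_{t,j}$ satisfies $\mathrm{KL}(q,\hat q)=\mathrm{KL}(q,q_t)+\langle x_t,q\rangle+\ln Z_t$. So $q_{t+1}$ minimizes $\mathrm{KL}(\cdot,\hat q)$ over $\mathcal S_{m,k}$, and for every $u\in\mathcal S_{m,k}$,

$$
\mathrm{KL}(u,q_{t+1})\le\mathrm{KL}(u,\hat q)=\mathrm{KL}(u,q_t)+\sum_ju_j\ln\rho_{t,j}.
$$

Taking $u$ uniform shows inductively that all coordinates of $q_t$ stay positive. For any $u\in\mathcal S_{m,k}$, sum over $t$ and use $\mathrm{KL}(u,q_{T+1})\ge0$ and $\mathrm{KL}(u,q_1)\le\ln(m/k)$. This gives

$$
\sum_t\sum_ju_jd_{t,j}\le\ln\frac mk+\sum_ju_jY_j\le\ln\frac mk+\max_jY_j.
$$

Hence $e^{\mathrm{Reg}_q'}\le\frac mk\sum_je^{Y_j}$, and taking expectations proves the moment bound.

The proof of Theorem 1 still applies, because $\|g_t\|_*\le G$ and $\mathrm E_{t-1}[g_t]$ is a subgradient of $\phi(\cdot,q_t)$ at $w_t$. Inequality (5) also holds for $\epsilon_\phi'$ and $\mathrm{Reg}_q'$. Since $\ln(m^2/k)\le2\ln m$, the substitutions of Sections 5.3 and 5.4 complete the proof. ∎

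## 6 Conclusion

The one-sample guarantee for GDRO follows from the standard SMD argument and a one-round bound on $\mathrm E_{t-1}[q_{t,j}/q_{t+1,j}]$. The pointwise estimate behind that bound is linear in the observed losses and in the sampling indicators, and it involves only the current step size. For this reason, noisy losses, several samples per round and time-varying step sizes require no additional concentration argument.

## Appendix A. Supporting Lemmas

### A.1 Proof of Lemma 6

The optimality condition $\langle h+\nabla\nu(w^+)-\nabla\nu(w),u-w^+\rangle\ge0$ can be rewritten as

$$
\langle h,w^+-u\rangle\le B(u,w)-B(u,w^+)-B(w^+,w).
$$

Add to it

$$
\langle h,w-w^+\rangle\le\tfrac12\|h\|_*^2+\tfrac12\|w-w^+\|^2\le\tfrac12\|h\|_*^2+B(w^+,w).\qquad∎
$$

### A.2 Proof of Lemma 8

Let $y=\eta s/p$. Since $s\le1$, we have $x\le y/(1+y/2)\le\ln(1+y)$. The last inequality holds because both sides vanish at $y=0$ and their derivatives satisfy $(1+y/2)^{-2}\le(1+y)^{-1}$. This proves the first claim.

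For the second, the definition of $x$ gives $px=\eta s-\eta x/2\le\eta$. Using $e^{-x}\le1-x+x^2/2$ for $x\ge0$,

$$
p(1-e^{-x})\ge px-\frac x2\cdot px\ge\eta s-\eta x\ge\eta s-\frac{\eta^2}{p}.\qquad∎
$$
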